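# Trading Latency for Clairvoyance: Order-Optimal Power Scheduling for Arbitrary Non-stationary XR Data Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**—Power schedulers for extended reality (XR) must deliver whole packets within a hard latency while the traffic changes in an unknown way. Recent designs try to infer a latent traffic context. This paper determines how much extra latency can replace any such inference, and even perfect prediction. We consider a multiuser downlink with i.i.d. fading, non-convex rate functions and packet dropout constraints. For every traffic sequence in which the users stay active, a causal proximal max-weight scheduler with latency $D$ spends at most $O((d/D)^2)$ more power than the best schedule with latency $d$ that knows all future packets and channels. The standard universal scheduling guarantee is $O(d/D)$. For lossless delivery at a non-degenerate operating point, a second scheduler attains $1+\eta$ times the clairvoyant excess power, up to an error $e^{-\Omega(\eta D/d)}$. A logarithmic factor in latency therefore replaces clairvoyance, whatever the correlation structure of the traffic. Matching lower bounds show that both laws have the optimal dependence on $D/d$.

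## I. Introduction

An XR packet is useful only if all of it arrives before a deadline, and the packet statistics change with the activity of the users. Wang and Liu [1] model energy-efficient power scheduling for this traffic as a constrained Markov decision process with a hidden context. They infer the context with an encoder and analyze convergence to a KKT point when the inference is exact. This leaves a basic question open: how much power can knowledge of the context save, compared with a scheduler that has no traffic model?

The classical power-delay theory assumes stationary inputs with short memory. Berry and Gallager [2] showed that the excess power at mean delay $D$ is at least of order $D^{-2}$. Neely [3] attained this order up to logarithms for multiuser downlinks with i.i.d. inputs. Hard deadlines were studied for particular traffic and channel models in [4], [5]. The energy needed to track a Wiener process, with and without knowledge of its future, was studied in [6], [7]. Recent guarantees for constrained learning with hidden states require filter stability [8].

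For arbitrary inputs, the closest result is Neely's universal scheduling theorem [9]; see also [10]. With backlog $O(D)$, the drift-plus-penalty rule comes within $O(d/D)$ of the best policy with $d$ slots of lookahead. To our knowledge, no better general order was known, even when only the traffic is arbitrary, as in [1].

This paper finds the optimal order in that setting. Following the resource augmentation viewpoint of [11], we give the causal scheduler more latency than a clairvoyant benchmark. The contributions are the following.

- **A universal inverse-square law.** A proximal max-weight (PMW) scheduler comes within $O((d/D)^2)$ of the clairvoyant benchmark (Theorem 1). The latency needed for a power gap $\epsilon$ falls from $O(d/\epsilon)$ to $O(d/\sqrt\epsilon)$. The physical layer need not be convex or smooth, and the latency and dropout constraints hold on every sample path.
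- **A universal logarithmic law.** For lossless delivery, latency $O(d\log(1/\epsilon)/\eta)$ suffices to attain $1+\eta$ times the clairvoyant excess power, plus $\epsilon$ (Theorem 2). No mixing or Markov property of the traffic is needed.
- **Matching lower bounds.** Neither law can be improved, even for one user whose traffic has a finite hidden context. If the channel is also arbitrary, the order $d/D$ is unavoidable (Theorem 3).

Several ingredients are borrowed. The monotonicity argument in Lemma 1 goes back to Minty [12]. Proximal updates appear in [13] and, for networks, in [14]. Exponential prices were used in [3]. The density-ratio bound in Lemma 2 is the device used to analyze follow-the-perturbed-leader [15]. Here it serves a different purpose: it removes the benchmark's dependence on the channel from the drift analysis.

## II. System Model and Problem Formulation

### A. System Model

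*1) Data Queues Model:* A base station serves $K$ users in slots $t=1,2,\dots$. In slot $t$, user $k$ receives either a packet of length $b_{k,t}\in[b_0,1]$, where $b_0>0$, or no packet, in which case $b_{k,t}=0$. The sequence $(b_t)$ is arbitrary. Random traffic that is independent of the channel is covered by conditioning, whatever context process drives it.

*2) Downlink Transmission Process:* The channel states $h_t$ are i.i.d. In state $h$, the base station chooses a total power $p$ and a rate vector $r$ from a compact set
$$\mathcal A(h)\subset[0,P^\circ(h)]\times[0,R]^K,\qquad R\ge2,$$
which depends measurably on $h$. The set contains $(0,0)$ and the full-rate action $(P^\circ(h),R\mathbf 1)$, and it is closed under lowering rates. We assume that $P^\circ$ has finite mean and choose the power unit so that $\mathbb E P^\circ\le1/2$.

The set may be non-convex. One example is regularized zero-forcing with capped rates under i.i.d. Rayleigh fading, with more antennas than users.

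Let $\mathcal C$ be the set of mean pairs $(\mathbb Ep,\mathbb Er)$ of randomized rules that select an element of $\mathcal A(h)$. It is convex and compact [16]. For a price vector $q$, put
$$\varphi(q)=\mathbb E\max_{(p,r)\in\mathcal A(h)}(q\cdot r-p)=\max_{(\bar p,u)\in\mathcal C}(q\cdot u-\bar p).$$
Let $\mathcal M(q)\subset\mathcal C$ be the set of maximizers. Comparison with the full-rate action gives
$$q_k(R-u_k)\le1/2\qquad\text{for }q\ge0,\ (\bar p,u)\in\mathcal M(q).\tag{1}$$

### B. Problem Formulation

Fix dropout rates $c_k\in[0,1)$. A **$d$-schedule** satisfies two conditions almost surely:

- A packet arriving in slot $t$ is either delivered in full during slots $t,\dots,t+d-1$ or dropped.
- For every user $k$ and every interval $I$ of slots,
$$\#\{\text{dropped packets of user }k\text{ that arrived in }I\}\le c_k(|I|+d).\tag{2}$$

Packets may be served in any order and may be discarded before their deadlines. A schedule is *causal* if its decisions in slot $t$ use only the packets and channels up to slot $t$ and private randomness. A *clairvoyant* schedule may use the entire future of both.

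We write $P_T$ for the expected average power of our causal $D$-schedule over slots $1,\dots,T$, and $P_T^*$ for that of an arbitrary clairvoyant $d$-schedule. Their upper limits as $T\to\infty$ are $P$ and $P^*$.

*Remark 1:* Constraint (2) implies the long-run dropout constraint of [1]. It also prevents a scheduler from saving its dropout budget indefinitely. Purely long-run constraints cannot in general be matched on arbitrary sequences [17]. Every context-aware or learned $d$-schedule is a special case of our benchmark.

## III. The Scheduling Algorithms

### A. The Proximal Max-Weight Algorithm

Time is divided into frames of $V$ slots, with $V$ proportional to $D$. New packets wait in a *pool* until the end of their frame. They are then either admitted to first-come-first-served (FCFS) buffers or rejected.

A virtual state $x\in\mathbb R^{2K}$ holds $K$ bit queues followed by $K$ dropout queues. If fractions $e_k$ of the packets of slot $t$ are rejected, these packets add to $x$ a vector from
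$$G_t=\Big\{\big((b_{k,t}(1-e_k))_k,\ (e_k-c_k)_k\big):\ e\in[0,1]^K,\ e_k=0\text{ if }b_{k,t}c_k=0\Big\}.$$
The pool is described by the Minkowski sum $G$ of these sets over the elapsed slots of the frame.

Let $\Lambda=[0,1]^K\times[0,\infty)^K$ and
$$H(y)=\max_{\lambda\in\Lambda}\Big(\lambda\cdot y-\frac V2|\lambda|^2\Big),$$
where $|\cdot|$ is the Euclidean norm. The gradient $\nabla H(y)$ is the projection of $y/V$ onto $\Lambda$. PMW solves the convex program
$$J(x;G)=\min_{(\bar p,u)\in\mathcal C,\ g\in G}\ V\bar p+H\big(x+g-V(u,0)\big).\tag{3}$$
It plans to serve the backlog and the pool over $V$ average slots, and pays a penalty for what remains. Write $\lambda(x;G)=(q,\nu)$ for the value of $\nabla H$ at a minimizer. All selections are taken to be measurable.

> **Algorithm 1 (PMW).** Start with $x=0$ and $G=\{0\}$. In slot $t$:
>
> 1. **Arrival.** Set $G\leftarrow G+G_t$.
> 2. **Transmission.** Solve (3). Draw $(p_t,r_t)\in\mathcal A(h_t)$ by a rule with mean $(\bar p,u)$. Serve the FCFS buffers at rates $r_t$ and set $x\leftarrow x-(r_t,0)$.
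> 3. **Admission, at the end of a frame.** Solve (3) again. Represent the optimal $g$ by rejection fractions of which at most two per user are non-integral. Round them independently and without bias, obtaining $\hat g$. Admit and reject accordingly. Set $x\leftarrow(x+\hat g)^+$ and $G\leftarrow\{0\}$.
>
> **Rescue rule.** If an admitted packet is still buffered at the start of its last allowed slot, use the full-rate action in that slot. The virtual state is still updated with the planned rate $r_t$.

The representation in Step 3 exists because fixing $g$ imposes two linear equations per user. An extreme point of the resulting polytope has the required form.

### B. The Exponential Max-Weight Algorithm

For lossless delivery, where all $c_k=0$, we also use an exponential max-weight (EMW) rule. Every packet is admitted on arrival, and $x_{t+1}=x_t+b_t-r_t\in\mathbb R^K$, with $x_1=0$.

At slots that are powers of two, set a base price $\hat q$ to a maximizer of $q\cdot\hat b-\varphi(q)$ over $[0,1]^K$, where $\hat b$ is the running mean of the traffic. Given a scale $S$, define
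$$q_k(x)=\Big[\hat q_k+\varepsilon\sinh\frac{x_k-V}{S}\Big]_0^1,\qquad \varepsilon=\Big(\sinh\frac{V-R}{S}\Big)^{-1},\tag{4}$$
where $[\cdot]_0^1$ denotes clipping to $[0,1]$.

EMW maximizes $q(x_t)\cdot r-p$ over $\mathcal A(h_t)$, taking $r_k=0$ whenever $q_k=0$. It uses the same rescue rule. Since $q_k=0$ for $x_k\le R$, the state stays nonnegative. Also, $q_k=1$ for $x_k\ge2V$.

## IV. Theoretical Analyses of Algorithm Performance

### A. Key Conditions on Traffic and Parameters

Fix $\kappa>0$ and let $L=\lfloor D/2\rfloor$. Call slot $t$ *thin* if some user $k$ receives a packet in slot $t$ but fewer than $(c_k+\kappa)L$ packets in the next $L$ slots. Let $\omega_T$ be the fraction of thin slots among $1,\dots,T$, and let $\omega=\limsup_T\omega_T$.

This quantity enters only when backlog is converted into latency. If every conditional arrival probability is at least $c_k+2\kappa$, Azuma's inequality gives $\mathbb E\omega_T\le Ke^{-2\kappa^2L}$. The arrival probabilities in [1] satisfy this with $\kappa=0.05$, regardless of how the context changes.

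Take $V=\lfloor\theta D\rfloor$. We choose constants $\theta>0$ and $D_0$ so that, for all $D\ge D_0$,
$$V\ge2R,\quad L+V<D,\quad b_0(\kappa L-5V)\ge(2R+3)V,\quad 5V\le c_kD\ \text{ if }c_k>0.\tag{5}$$
Unless stated otherwise, $C$ denotes a constant that depends only on $K,R,b_0,\kappa$ and the $c_k$.

The following assumption is used only in Theorem 2.

**Assumption 1** *(Non-degenerate operating point).* The time average of $b_t$ converges to a vector $\bar b$. There is $q^\circ\in(0,\infty)^K$ such that $\varphi$ is $C^2$ near $q^\circ$, with $\nabla\varphi(q^\circ)=\bar b$ and $\nabla^2\varphi(q^\circ)\succ0$.

Under this assumption, the least power that supports $\bar b$ without any latency constraint is $P_\infty=q^\circ\cdot\bar b-\varphi(q^\circ)$.

### B. The Inverse-Square Law

The first lemma shows that the price and the planned rate cannot both react strongly to a change of state.

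**Lemma 1** *(Sensitivity of the proximal program).* Fix $G$. The function $J$ is nonnegative, nondecreasing and convex. Its gradient is $\lambda$, which is $1/V$-Lipschitz. Every minimizer of (3) has $(\bar p,u)\in\mathcal M(q)$. Minimizers at two states $x,x'$ satisfy
$$(q-q')\cdot(u-u')\le\frac{|x-x'|^2}{4V^2}.\tag{6}$$

*Proof:* The first three properties are inherited from $H$. The optimality conditions of (3) say that $(\bar p,u)\in\mathcal M(q)$ and that $g$ minimizes $\lambda\cdot g$ over $G$. With the convexity of $H$, they show that $\lambda$ is a subgradient of $J$. They also give
$$(q-q')\cdot(u-u')\ge0,\qquad(\lambda-\lambda')\cdot(g-g')\le0.$$
Put $y=x+g-V(u,0)$. Projections are firmly nonexpansive, so $(\lambda-\lambda')\cdot(y-y')\ge V|\lambda-\lambda'|^2$. Hence
$$V|\lambda-\lambda'|^2+V(q-q')\cdot(u-u')\le(\lambda-\lambda')\cdot(x-x').$$
Thus $\lambda$ is unique and $1/V$-Lipschitz, so it is the gradient of $J$. Inequality (6) follows from $as-Vs^2\le a^2/(4V)$. ∎

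The benchmark's backlog and action may depend on $h_t$, so we cannot directly average a drift inequality over $h_t$. The next lemma bounds the drift by a quantity that does not involve the benchmark.

Let $\zeta\in\mathbb R^n$ have density proportional to $e^{-|\zeta|/B}$. Then $|\zeta|$ has a Gamma distribution and $\mathbb E|\zeta|^2=n(n+1)B^2$. This variable is used only in the analysis.

**Lemma 2** *(Removal of clairvoyance).* Let $n\ge K$. Let $F:\mathbb R^n\to\mathbb R$ be convex, differentiable, nondecreasing and of at most quadratic growth. Write $q(\cdot)$ for the first $K$ coordinates of $\nabla F$, and put $\tilde F(y)=\mathbb E_\zeta F(y+\zeta)$.

Take $(p,r),(p^*,r^*)\in\mathcal A(h)$ and $\delta=(r^*-r,0)$. If $y'\le y+\delta$ and $|y+\delta-x|\le B$, then
$$p-p^*+\tilde F(y')-\tilde F(y)\le3\,\mathbb E_\zeta\,\Gamma\big(q(x+\zeta)\big),\tag{7}$$
where
$$\Gamma(q')=p-q'\cdot r+\max_{(\tilde p,\tilde r)\in\mathcal A(h)}(q'\cdot\tilde r-\tilde p)\ \ge0.$$
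Moreover, suppose that $(p,r)$ is drawn by a rule with mean $(\bar p,u)\in\mathcal M(q)$. For every fixed $q'$ and $(\bar p',u')\in\mathcal M(q')$,
$$\mathbb E\,\Gamma(q')\le(q-q')\cdot(u-u').\tag{8}$$

*Proof:* Put $q'=q(y+\delta+\zeta)$. Monotonicity and convexity give
$$p-p^*+F(y'+\zeta)-F(y+\zeta)\le p-p^*+q'\cdot(r^*-r)\le\Gamma(q').$$
The density of $y+\delta+\zeta$ is at most $e<3$ times the density of $x+\zeta$. Since $\Gamma\ge0$, this proves (7).

For (8), note that $\mathbb E\Gamma(q')=\bar p-\bar p'-q'\cdot(u-u')$. Optimality at $q$ gives $\bar p-\bar p'\le q\cdot(u-u')$. ∎

**Lemma 3** *(Feasibility and cost of rescues).* Let $D\ge D_0$. Both algorithms produce causal $D$-schedules. The expected average extra power of rescues in slots $1,\dots,T$ is at most $\omega_T+Ce^{-D/C}$. Under EMW, $\sup_t\mathbb E|x_t|<\infty$.

*Proof:* See Appendix A. ∎

**Theorem 1** *(Universal inverse-square law).* Let $D\ge D_0$. For every traffic sequence, every $d\ge1$, every clairvoyant $d$-schedule and every $T\ge D$, PMW satisfies
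$$P_T\le P_T^*+C\Big(\frac dD\Big)^2+\omega_T.$$
The algorithm does not depend on $d$. The constant does not depend on the traffic, the fading law or the sets $\mathcal A(h)$.

*Proof:* Let $g_t^*\in G_t$ correspond to the packets of slot $t$ that the benchmark eventually drops. Define
$$x_1^*=0,\qquad x_{t+1}^*=\big(x_t^*+g_t^*-(r_t^*,0)\big)^+.$$
Each of the first $K$ coordinates is at most the unsent length of that user's packets that will be delivered. It is therefore at most $d$. The last $K$ coordinates are at most $d$ by (2).

Take $n=2K$ and $B=\sqrt{2K}(d+1+R)$, and consider the potential
$$\Psi=\mathbb E_\zeta\,J(x-x^*+\zeta;G).$$
It is nonnegative, and initially it is at most $\mathbb E|\zeta|^2/(2V)$. We add $g_t^*$ to $x^*$ during the arrival step and complete the update of $x^*$ during the transmission step.

*Arrival.* Since $g_t^*\in G_t$, we have $J(y-g_t^*;G+G_t)\le J(y;G)$ for all $y$. Hence $\Psi$ does not increase.

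*Transmission.* Apply (7) with $F=J(\cdot;G)$ and $y=x-x_t^*-g_t^*$. Its hypotheses hold by the choice of $B$. The right side involves only the algorithm's state and action, and $(x,G)$ is independent of $h_t$. Thus (8) and (6) give
$$\mathbb E[p_t-p_t^*+\Delta\Psi]\le\frac{3\,\mathbb E|\zeta|^2}{4V^2}\le\frac{CB^2}{V^2}.$$

*Admission.* Let $g$ be the optimizer and let $\lambda=\lambda(x;G)$. The function $J(\cdot;\{0\})$ has value $J(x;G)$ and gradient $\lambda$ at $x+g$. Its value and gradient are unchanged when its argument is replaced by the positive part. This holds because $u\ge0$ and both $H(y)$ and $\nabla H(y)$ depend only on $y^+$.

Write $\hat g=g+\xi$. The rounding error $\xi$ has conditional mean zero and $|\xi|\le C$. For every vector $v$, smoothness and convexity give
$$J\big((x+\hat g)^++v;\{0\}\big)\le J(x;G)+\lambda\cdot(\xi+v)+\frac{(|\xi|+|v|)^2}{2V},$$
$$J(x+v;G)\ge J(x;G)+\lambda\cdot v.$$
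Subtract these inequalities and take $v=\zeta-x^*$. This yields $\mathbb E\Delta\Psi\le CB^2/V$. The admission step occurs once in $V$ slots.

Summing all steps, the planned powers satisfy
$$\sum_{t\le T}\mathbb E(p_t-p_t^*)\le CB^2\Big(\frac1V+\frac T{V^2}\Big).$$
Divide by $T\ge V$ and add the rescue cost from Lemma 3. The term $Ce^{-D/C}$ is absorbed into $C(d/D)^2$. ∎

**Corollary 1** *(Unknown fading law).* For $D$ above a constant, a version of PMW that learns $\mathcal C$ from past channel states is a $D$-schedule and satisfies $P\le P^*+C(d/D)^2+\omega$.

*Proof:* See Appendix B. ∎

### C. The Logarithmic Law

Theorem 1 compares powers with coefficient exactly one. A small multiplicative slack in the excess over $P_\infty$ makes the additive error exponentially small.

**Theorem 2** *(Universal logarithmic law).* Let all $c_k=0$ and let Assumption 1 hold. There are constants $C_1,C$, which may also depend on $\varphi$ and $\bar b$, with the following property. For $D\ge D_0$, $d\ge1$ and $\eta\in(0,1]$, EMW with $S=C_1d/\eta$ satisfies
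$$P-P_\infty\le(1+\eta)(P^*-P_\infty)+Ce^{-\eta D/(Cd)}+\omega$$
against every clairvoyant $d$-schedule.

*Proof:* See Appendix C. ∎

*Remark 2:* Suppose that the optimal clairvoyant excess power is $O(d^{-a})$. Take $\eta=1$ and let $d$ be a small multiple of $D/\log D$. Then EMW has excess power $O((\log D/D)^a)+\omega$. When thin slots are negligible, no context inference or prediction can improve the power-latency exponent. This includes long-range dependent traffic and contexts with heavy-tailed durations.

## V. Optimality of the Two Laws

Consider one user, lossless delivery and a static channel with Shannon power function
$$f(r)=\frac{2^r-1}{6},\qquad\mathcal A=\{(p,r):0\le r\le2,\ f(r)\le p\le f(2)\}.$$
In the constructions below, a packet of length in $[1/3,1]$ arrives in every slot, so no slot is thin when $\kappa\le1$. Powers are also averaged over the traffic. The causal scheduler may know the traffic law.

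**Theorem 3** *(Lower bounds).* There is an absolute constant $c_0>0$ such that the following hold for all $3\le d\le D$.

1. There are a traffic process and a clairvoyant $d$-schedule such that every causal $D$-schedule has
$$P\ge P^*+c_0(d/D)^2.$$
2. For each $M\ge1$, there are a traffic process satisfying Assumption 1 almost surely and a clairvoyant $d$-schedule such that every causal $D$-schedule has
$$P-P_\infty\ge M(P^*-P_\infty)+e^{-C_MD/d}.$$
Here $C_M$ depends only on $M$.
3. If the channel need not be i.i.d., there is a single-user system with constant traffic in which some clairvoyant $d$-schedule beats every causal $D$-schedule by $c_0d/D$.

*Proof:* See Appendix D. ∎

*Remark 3:* In parts 1 and 2, the traffic is a function of a finite Markov chain, and the benchmark needs only the current state of that chain. The two laws therefore also give the worst-case value of knowing the hidden context.

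## VI. Conclusion

Under i.i.d. fading and arbitrary active traffic, the worst-case power gap between a causal scheduler with latency $D$ and a clairvoyant one with latency $d$ has order $(d/D)^2$. For lossless delivery at a non-degenerate operating point, a logarithmic factor in latency is necessary and sufficient to match the clairvoyant excess power within a fixed factor. Neither scheduler estimates a context.

The constants have not been optimized. We do not know whether the thin-slot term can be removed, or whether the logarithmic law extends to positive dropout rates.

## Appendix A: Proof of Lemma 3

**Deadlines.** By induction, an admitted packet that is still buffered in its last slot is at the head of its buffer. The full-rate action delivers it. Rescues only increase service, so each real buffer is dominated by the *nominal* buffer served at the planned rates.

**Dropouts under PMW.** We show by induction that each dropout coordinate of $x$ is at most $V+2$ after every admission step.

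If $(x+g)_{K+k}\le V$, rounding adds at most $2$. Otherwise $\nu_k>1\ge q_kb_{k,t}$ for every pooled packet. Since $g$ minimizes $\lambda\cdot g$, no packet of user $k$ is rejected, and the coordinate does not increase.

Consequently, whole consecutive frames of total length $m$ contain at most $c_km+V+2$ rejections. Any interval $I$ therefore contains at most $c_k|I|+5V$. By (5), this gives (2) with $D$ in place of $d$. Users with $c_k=0$ have no rejections.

**Backlog under PMW.** Fix $k$. Let $u_{k,t}$ be the conditional mean of $r_{k,t}$. By (1), $u_{k,t}\ge3/2$ whenever $q_k=1$. For any fixed interval $I$ of $m$ slots, the Azuma–Hoeffding inequality gives
$$\Pr\Big\{\sum_{t\in I}(u_{k,t}-r_{k,t})\ge m/2\Big\}\le e^{-m/(2R^2)}.\tag{9}$$

Let $X_j$ be the bit coordinate at the start of frame $j$. Let $A_j\le V$ be the length admitted at the end of that frame, and let $U_j$ be its planned service. Then $X_{j+1}=(X_j+A_j-U_j)^+$. If $X_j\ge(2R+1)V$, then $q_k=1$ throughout frame $j$.

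Suppose that $X_j>(2R+2)V$. Let $i<j$ be the last index with $X_i<(2R+1)V$. Then $X_{i+1}<(2R+2)V$, so the frames $i+1,\dots,j-1$ contain $m\ge V$ slots. In these slots $q_k=1$, yet the total planned service is less than $m$. Summing (9) over $m$ gives
$$\Pr\{X_j>(2R+2)V\}\le Ce^{-V/C}.$$

The nominal backlog obeys $Q_{j+1}=(Q_j-U_j)^++A_j$. Hence
$$Q_{j+1}=\max_{i\le j}\Big[A_i+\sum_{l=i+1}^j(A_l-U_l)\Big]\le V+X_{j+1}.$$

Now take an admitted packet from a slot $s$ that is not thin. Consider the first frame that starts after slot $s+L$. By (5), it starts no later than the packet's last slot. The length admitted behind the packet is then at least $b_0(\kappa L-5V)\ge(2R+3)V$. By the FCFS order, the packet has already left, except with probability $Ce^{-V/C}$.

**Backlog under EMW.** Apply the same last-exit argument slot by slot at level $2V$. It gives
$$\Pr\{x_{k,t}>2V+1+z\}\le Ce^{-z/C}\qquad(z\ge0).$$
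This bounds $\mathbb E|x_t|$ uniformly in $t$. A packet from a slot that is not thin has length at least $b_0\kappa L\ge3V+1$ behind it after $L$ more slots. It has therefore left, except with probability $Ce^{-V/C}$.

**Cost.** Whether slot $t$ is a rescue is determined before $h_t$ is drawn. Its expected extra power is thus at most $\mathbb EP^\circ\le1/2$ times the probability of a rescue. Summing over $t$ completes the proof. ∎

## Appendix B: Proof of Corollary 1

Let $\gamma=V^{-2}$. For $q\in[0,1]^K$, let $a(q,h)$ be the unique maximizer of $q\cdot r-p-\gamma|r|^2$ over $\operatorname{conv}\mathcal A(h)$. It is continuous in $q$. In (3), replace $\mathcal C$ by
$$\hat{\mathcal C}=\frac1m\sum_{i\le m}\operatorname{conv}\big\{(p+\gamma|r|^2,r):(p,r)\in\operatorname{conv}\mathcal A(h_i)\big\},$$
where $m$ is the largest power of two below $t$. In slot 1, use $\{0\}$. At the resulting price $q$, transmit a random element of $\mathcal A(h_t)$ with mean $a(q,h_t)$.

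The optimal pair in $\hat{\mathcal C}$ at price $q$ is the empirical mean of $(p+\gamma|r|^2,r)$ evaluated at $a(q,h_i)$. By the uniform law of large numbers, its distance from the true mean is at most some $\delta_m$, uniformly in $q$, with $\mathbb E\delta_m\to0$.

Lemma 1 holds for $\hat{\mathcal C}$. Inequality (8) holds for the empirical minimizers with an added error $C(\delta_m+\gamma)$. Each update of $\hat{\mathcal C}$ changes $J$ by at most $KRV$, because $J$ always lies within $KRV$ below $\min_gH(x+g)$. There are $O(\log T)$ updates.

Finally, when $q_k=1$, the true mean rate is at least $3/2-\gamma KR^2\ge5/4$ for large $D$. Appendix A then applies with $m/4$ in place of $m/2$ in (9) and a different constant in the exponent. Repeat the proof of Theorem 1 and let $T\to\infty$. ∎

## Appendix C: Proof of Theorem 2

For $q\in[0,1]^K$ and $(\bar p,u)\in\mathcal M(q)$, define
$$\mathcal E=\bar p-q^\circ\cdot u+\varphi(q^\circ)=\varphi(q^\circ)-\varphi(q)-u\cdot(q^\circ-q).$$
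We claim that
$$|u-\bar b|\le C|q-q^\circ|,\qquad|q-q^\circ|^2\le C\mathcal E.\tag{10}$$
Near $q^\circ$, both bounds follow from Taylor's formula, since $u=\nabla\varphi(q)$. Away from $q^\circ$, the first follows from boundedness. The second follows from compactness: $\mathcal E=0$ would make $\varphi$ affine between $q^\circ$ and $q$, contradicting $\nabla^2\varphi(q^\circ)\succ0$.

By (1), $q^\circ\in[0,1]^K$. It is the unique maximizer of $q\cdot\bar b-\varphi(q)$, so $\hat q\to q^\circ$. Thus $|\hat q-q^\circ|\le\varepsilon$ after finitely many slots.

Put $q=q(x)$ and $q'=q(x+\zeta)$. The inequality $|\sinh(s+z)-\sinh s|\le(e^{|z|}-1)\cosh s$ gives
$$|q'-q|\le\big(e^{|\zeta|/S}-1\big)\big(|q-\hat q|+\sqrt K\,\varepsilon\big).$$
For a clipped coordinate, apply the inequality at the nearest point where clipping begins. Together with (10), this yields
$$(q-q')\cdot(u-u')\le C\big(e^{2|\zeta|/S}-1\big)(\mathcal E+\varepsilon^2).\tag{11}$$

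Use Lemma 2 with $n=K$, $B=\sqrt K(d+R)$ and the separable potential $F$ whose gradient is (4), normalized by $F(0)=0$. Take $y=x_t-x_t^*$, where $x_{t+1}^*=(x_t^*+b_t-r_t^*)^+\in[0,d]^K$. For $S\ge4B$,
$$\mathbb Ee^{2|\zeta|/S}-1=(1-2B/S)^{-K}-1\le CB/S.$$
If $C_1$ is large enough, (7), (8) and (11) therefore give, for all large $t$,
$$\mathbb E[p_t-p_t^*+\Delta\tilde F]\le\frac\eta2\big(\mathbb E\mathcal E_t+\varepsilon^2\big).$$

By Lemma 3, the expected potential is bounded. The updates of $\hat q$ change it by $O(\log T)$ in total. Also, $\mathbb Ex_T/T\to0$, so the mean planned rate converges to $\bar b$. Hence the average planned power $\bar P_T$ satisfies
$$\frac1T\sum_{t\le T}\mathbb E\mathcal E_t=\bar P_T-P_\infty+o(1).$$
Summing the drift inequality, we obtain
$$(1-\eta/2)(\bar P_T-P_\infty)\le P_T^*-P_\infty+\varepsilon^2+o(1).$$

Take upper limits, use $P^*\ge P_\infty$ and $(1-\eta/2)^{-1}\le1+\eta$, and add the rescue cost. If $(V-R)/S\ge1$, then $\varepsilon^2\le Ce^{-\eta D/(Cd)}$, which proves the theorem. Otherwise $\eta D/d$ is bounded, and the claim follows from $P\le1/2$. ∎

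## Appendix D: Proof of Theorem 3

Fix $0<\alpha\le\beta$ with $\alpha\le f''/2\le\beta$ on $[0,2]$. Let $s_t$ be the length actually delivered in slot $t$, so that $p_t\ge f(s_t)$.

The backlog of any lossless $D$-schedule lies in $[0,D]$. Conversely, an FCFS schedule whose end-of-slot backlog never exceeds $W=(d-1)/3$ has latency $d$.

**Part 1.** Divide time into epochs of $\tau\ge D$ slots. Let $\ell=f'(1)-f'(1/3)$, and take $0<\delta\le\ell$. Consider the grid $f'(1/3)+i\delta$, for $0\le i\le N=\lfloor\ell/\delta\rfloor$.

Let $\pi_j$ be a symmetric random walk on this grid, started from the uniform law. A step that would leave the grid is suppressed, so the law remains uniform. Throughout epoch $j$, let $b_t=(f')^{-1}(\pi_j)$.

Let $X_j$ be the backlog at the end of epoch $j$. By convexity,
$$f(s_t)\ge f(b_t)+\pi_j(s_t-b_t).$$
Summation by parts turns the sum of the last terms into $\sum_jX_j(\pi_{j+1}-\pi_j)$, up to a bounded remainder.

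For a causal scheduler, the next increment has negative conditional mean only at the top of the grid. That mean is $-\delta/2$, and the top has probability $1/(N+1)\le\delta/\ell$. Therefore
$$P\ge\mathbb Ef(b_t)-\frac{D\delta^2}{2\ell\tau}.\tag{12}$$

The benchmark chooses $X_j=W$ if $\pi_{j+1}<\pi_j$, and $X_j=0$ otherwise. In epoch $j$ it serves at rate $b_t+(X_{j-1}-X_j)/\tau$, which lies in $[0,2]$. A downward step has probability at least $1/4$. Hence
$$P^*\le\mathbb Ef(b_t)-\frac{W\delta}{4\tau}+\frac{\beta W^2}{\tau^2}.\tag{13}$$

Choose $\tau=\lceil D\max(1,72\beta/\ell)\rceil$ and $\delta=12\beta W/\tau$. Then $\delta\le\ell$, and
$$P-P^*\ge\beta W^2/\tau^2\ge c_0(d/D)^2.$$
The context consists of $\pi_j$, $\pi_{j+1}$ and the position within the epoch.

**Part 2.** Put $n=\lfloor(d-1)/2\rfloor$, $Z=n/3$ and $m=\lceil2D/Z\rceil$. Let $A=\lceil16M\beta/\alpha\rceil$.

The traffic consists of independent episodes. An episode has stages $i=1,\dots,m$, of lengths $\tau_i=nA^{m+1-i}$. Draw a uniform sign $\sigma$ and an independent $I\in\{0,\dots,m\}$ with $\Pr\{I\ge i\}=A^{-i}$. Set $b_t=2/3+\sigma/3$ in the last $n$ slots of every stage $i\le I$, and $b_t=2/3$ elsewhere. The context consists of $\sigma$, $I$ and the position within the episode.

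The mean traffic is $2/3$, so $P_\infty=f(2/3)$ and Assumption 1 holds. Every schedule has mean service $2/3$. The mean of $f(s_t)-P_\infty$ thus lies between $\alpha$ and $\beta$ times the mean of $(s_t-2/3)^2$.

After an initial transient, the benchmark keeps backlog $Z$ between stages. It serves at rate $2/3+\sigma Z/\tau_i$ in each stage $i\le I$, and at rate $2/3$ otherwise. Its backlog stays in $[0,2Z]\subset[0,W]$. Its expected excess energy per episode is at most
$$\beta\sum_{i=1}^mA^{-i}\frac{Z^2}{\tau_i}=\frac{\beta mZ^2}{nA^{m+1}}.\tag{14}$$

For a causal scheduler, condition on the earlier episodes, on its private randomness and on $\sigma$. In the scenario $I=m$, let $v_i$ be the sum of $\sigma(s_t-2/3)$ over the first $\tau_i-n$ slots of stage $i$. Let $v_i'$ be the same sum over its last $n$ slots. This scenario has positive probability, so the backlog bound forces
$$\sum_i(v_i+v_i')\ge mZ-D\ge mZ/2.$$

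By causality, the scheduler takes these same actions in the first part of stage $i$ whenever $I\ge i-1$. It takes the same actions in the last part whenever $I\ge i$. By the Cauchy–Schwarz inequality, its expected excess energy per episode is at least
$$\alpha\sum_{i=1}^m\Big(A^{1-i}\frac{v_i^2}{\tau_i}+A^{-i}\frac{v_i'^2}{n}\Big)\ge\frac{\alpha}{nA^m}\sum_i(v_i^2+v_i'^2)\ge\frac{\alpha mZ^2}{8nA^m}.$$

Half of this is at least $M$ times (14). An episode has at most $2nA^m$ slots, so the other half contributes at least $\alpha A^{-2m}/288$ per slot. Since $m=O(D/d)$, this is at least $e^{-C_MD/d}$.

**Part 3.** Take $b_t=1/3$ and
$$\mathcal A(h)=\{(p,r):0\le r\le2,\ hr\le p\le2h\}.$$
Let $h_t=\pi_j$ in epoch $j$, where the walk now runs on a grid in $[1/8,1/4]$. Thus $\ell=1/8$. Take epochs of length $\tau=d$.

The rates used by the benchmark in part 1 remain in $[0,2]$. The cost is linear, so (12) and (13) hold with $\beta=0$ and with $\mathbb E[h_tb_t]$ in place of $\mathbb Ef(b_t)$. The choice $\delta=W\ell/(4D)$ gives
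$$P-P^*\ge\frac{W^2\ell}{32dD}\ge c_0\frac dD.\qquad∎$$
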